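\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\hB}{\mathcal{B}}
\newcommand{\hK}{\mathcal{K}}
\newcommand{\hL}{\mathcal{L}}
\newcommand{\Dvl}{\mathcal{D}^{\text{vl}}}
\newcommand{\valpha}{{\boldsymbol\alpha}}
\newcommand{\vtheta}{{\boldsymbol\theta}}
\newcommand{\ve}{{\bf e}}
\newcommand{\vg}{{\bf g}}
\newcommand{\vh}{{\bf h}}
\newcommand{\vr}{{\bf r}}
\newcommand{\vu}{{\bf u}}
\newcommand{\vI}{{\bf I}}
\newcommand{\vP}{{\bf P}}
\newcommand{\vU}{{\bf U}}

\begin{document}

\title{Convergence of Memory-Efficient Model Soup:
A Short Proof with a Sharp Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Convergence Proof for MEHL-Soup}
\institute{}
\maketitle

\begin{abstract}
MEHL-Soup(+)~\cite{li} learns how to mix fine-tuned models by loading a few
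of them at a time and taking several stochastic gradient steps on their
coefficients. Its convergence theorem asserts an $O(1/\sqrt T)$ bound after
$T$ outer iterations, for a $\beta$-smooth loss and any learning rate
$\eta\le\min\{1/\beta,1/\sqrt T\}$. The published proof has gaps, and the
bound is false on part of this range. In this paper, we give a three-step
proof that the bound holds on the whole range once its right-hand side is
divided by $\kappa=\eta(2-\beta\eta)(T-1)/\sqrt T$, for $T\ge2$. A quadratic
example shows that $\kappa$ is optimal. The proof therefore gives the
published inequality, with its original constants and indices, for every
triple $(\eta,\beta,T)$ for which it is valid. For $\eta=1/\sqrt T$, this
includes all $T\ge\beta^2+9/4$, and the new bound is asymptotically half the
published one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{model soup}~\cite{wortsman} merges several fine-tuned networks into
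one by combining their weights. The mixing coefficients can be learned on
validation data, but holding all $K$ networks in memory is expensive.
MEHL-Soup and its layer-wise version MEHL-Soup+, due to Li et al.~\cite{li},
hold only $b$ of them. Each of $T$ outer iterations samples $b$ models and
applies $J$ stochastic gradient steps to their coefficients.

The difficulty in analyzing this scheme is that the sampled block is reused.
A fresh block captures, on average, a fraction $b/K$ of the squared gradient
norm. After one update the gradient depends on the block, and this need no
longer be true. The proof in~\cite{li} follows the individual coordinates
through both loops and then applies the fraction $b/K$ at the \emph{end} of
each inner loop, where it is not justified.

In this paper, we view the two loops as one sequence of steps and measure
progress at the \emph{start} of each inner loop. The dependence then never
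has to be estimated, and the classical descent argument finishes the proof in
a few lines. Our contributions are the following:
\begin{itemize}
\item We give a short, self-contained convergence proof for MEHL-Soup(+)
under the assumptions of~\cite{li}. It covers all $K$, $b$, $J$, $T$ and all
$\eta\le2/\beta$.
\item We obtain the inequality of~\cite[Theorem~3]{li} exactly as published
whenever its learning rate satisfies $\eta(2-\beta\eta)(T-1)\ge\sqrt T$.
\item We give a counterexample for every other triple $(\eta,\beta,T)$ allowed
by that theorem, together with the optimal factor that repairs the bound.
\end{itemize}

\section{Related Work}

\noindent\textbf{Nonconvex Stochastic Optimization.}
Ghadimi and Lan~\cite[Theorem~2.1]{ghadimi} analyze stochastic gradient
descent by summing a one-step descent inequality. Our first two steps,
including the coefficient $\eta(2-\beta\eta)$, are their argument with a
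projection inserted. The principle that occasional good steps suffice when
the others do no harm is also classical, under the name \emph{spacer
steps}~\cite{luenberger}. Keeping a single term from each inner loop is
already done in~\cite{li}. We add no new tool to these. The simplification
comes from the choice of that term and from the calculations left out.

\noindent\textbf{Block and Subspace Methods.}
Randomized coordinate descent~\cite{nesterov} and its stochastic nonconvex
version~\cite{dang} draw a new block at every step. Likewise, the gradient
descent and SGD analyses of RAC-LoRA~\cite{malinovsky} take one step per
random projection. These settings correspond to $J=1$. For several steps per
block, Liu et al.~\cite{misa} point out the bias caused by reuse and analyze
an Adam-based method with importance sampling. Tran and Vicente~\cite{tran}
treat permuted blocks and several objectives, controlling the drift of the
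inner iterates under a bounded second moment assumption. These results
concern other algorithms, and we know of no proof of the MEHL-Soup bound
besides the argument in~\cite{li}.

\noindent\textbf{Preliminary.}
Let $\vtheta_1,\dots,\vtheta_K$ be the fine-tuned models and $\bar\vtheta$
their mean. A coefficient vector $\valpha=(\alpha_k^{(l)})_{k,l}$ defines the
soup whose $l$th layer is
\[
\vtheta_\star^{(l)}=\bar\vtheta^{(l)}
+\sum_{k=1}^K\alpha_k^{(l)}\bigl(\vtheta_k^{(l)}-\bar\vtheta^{(l)}\bigr).
\]
Write $\ell(\valpha;z)$ for its loss on a sample $z$, and $\hL(\valpha)$ for
the average loss over the finite validation set $\Dvl$. All gradients are
taken in $\valpha$.

\textbf{MEHL-Soup+}~\cite[Algorithm~1]{li} starts from $\valpha_0={\bf0}$.
Outer iteration $t=1,\dots,T$ draws a set $\hK_t$ of $b$ models. Then, for
$i=(t-1)J,\dots,tJ-1$, it draws a mini-batch $\hB_i$ from $\Dvl$ and obtains
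$\valpha_{i+1}$ from $\valpha_i$ by a mini-batch gradient step of size
$\eta>0$ on the coefficients of the models in $\hK_t$. As usual, each draw is
understood to be uniform and independent of the earlier draws. A run has
finitely many outcomes, so all expectations below are finite.
\textbf{MEHL-Soup} is the case of a single layer.

\textbf{The published bound.} Put
\[
G_t=\bE\|\nabla\hL(\valpha_{tJ})\|^2,\qquad
\Delta_s=\bE\hL(\valpha_s)-\bE\hL(\valpha_{TJ}).
\]
Under Assumptions~\ref{as:smooth} and~\ref{as:var} below, Theorem~3
of~\cite{li} asserts that, for $\eta\le\min\{1/\beta,1/\sqrt T\}$,
\begin{equation}
\min_{1\le t\le T}G_t\;\le\;
R:=\frac{2K\Delta_1}{b\sqrt T}+\frac{\beta J\sigma^2K}{b\sqrt T}.
\label{eq:published}
\end{equation}

\section{Methodology}

We first write the algorithm as one recursion (Sec.~\ref{sec:loop}) and then
state the convergence bound and its consequences (Sec.~\ref{sec:conv}).

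\subsection{Single-Loop Formulation}
\label{sec:loop}

Let $\vg_i$ be the average of $\nabla\ell(\valpha_i;z)$ over $z\in\hB_i$. For
$(t-1)J\le i<tJ$, let $\vU_i$ be the orthogonal projection onto the
coordinates $\alpha_k^{(l)}$ with $k\in\hK_t$. The algorithm is
\begin{equation}
\valpha_{i+1}=\valpha_i-\eta\,\vU_i\vg_i,\qquad 0\le i<TJ.
\label{eq:update}
\end{equation}
For $0\le t<T$, the set $\hK_{t+1}$ is drawn after $\valpha_{tJ}$ has been
computed, and it contains each model with probability $b/K$. Hence
\begin{equation}
\bE[\vU_{tJ}\mid\valpha_{tJ}]=\frac bK\,\vI.
\label{eq:fresh}
\end{equation}
No other property of the distribution of the blocks enters the upper bound.

\subsection{Convergence Analysis}
\label{sec:conv}

The two assumptions are those of~\cite{li}.

\begin{assumption}[Smoothness]
\label{as:smooth}
$\hL$ is differentiable and $\nabla\hL$ is $\beta$-Lipschitz, where $\beta>0$.
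\end{assumption}

\begin{assumption}[Bounded variance]
\label{as:var}
For a constant $\sigma>0$ and every $\valpha$,
\[
\bE_{z\sim\Dvl}\|\nabla\ell(\valpha;z)-\nabla\hL(\valpha)\|^2\le\sigma^2.
\]
\end{assumption}

We use them in their standard forms. Integrating the Lipschitz bound along a
segment gives
\begin{equation}
\hL(\valpha+\vh)\le\hL(\valpha)+\langle\nabla\hL(\valpha),\vh\rangle
+\frac\beta2\|\vh\|^2.
\label{eq:quad}
\end{equation}
Given the draws preceding $\hB_i$, the average $\vg_i$ has mean
$\nabla\hL(\valpha_i)$ and, by convexity of $\|\cdot\|^2$, variance at most
$\sigma^2$.

\begin{theorem}
\label{thm:main}
For $0<\eta\le2/\beta$ and $s\in\{0,1\}$, MEHL-Soup(+) satisfies
\begin{equation}
\eta(2-\beta\eta)\sum_{t=s}^{T-1}G_t\le
\frac Kb\bigl(2\Delta_s+\beta\eta^2\sigma^2TJ\bigr).
\label{eq:main}
\end{equation}
In particular, for every $\eta\le\min\{1/\beta,1/\sqrt T\}$,
\begin{equation}
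\kappa\min_{1\le t\le T}G_t\le R,\qquad\text{where}\quad
\kappa=\frac{\eta(2-\beta\eta)(T-1)}{\sqrt T}.
\label{eq:kappa}
\end{equation}
Thus the published bound~\eqref{eq:published} holds whenever $\kappa\ge1$.
\end{theorem}

The final step of the argument in~\cite{li} uses $\eta=1/\sqrt T$. For this
learning rate, the theorem takes the following form.

\begin{corollary}
\label{cor:rate}
Let $\eta=1/\sqrt T\le1/\beta$, so that $T\ge\beta^2$. Then
\begin{equation}
\min_{0\le t<T}G_t\le
\frac{2K\Delta_0}{b\sqrt T}+\frac{\beta J\sigma^2K}{b\sqrt T}.
\label{eq:rate}
\end{equation}
If $T\ge\beta^2+9/4$, then Eq.~\eqref{eq:published} also holds exactly as
published.
\end{corollary}

Both proofs are given in Appendix~\ref{apd:proof}. For a nonnegative loss we
have $\Delta_0\le\hL({\bf0})$, so Eq.~\eqref{eq:rate} gives the
$O(1/\sqrt T)$ rate claimed in~\cite{li}, with the same dependence on $K$, $b$
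and $J$. Moreover, for fixed $\beta$ and $\eta=1/\sqrt T$, we have
$\kappa\to2$ as $T\to\infty$. In that limit Eq.~\eqref{eq:kappa} halves the
published bound.

\section{Tightness and Comparison}

We now show that $\kappa$ cannot be increased, and then compare the two
proofs. Nothing in this section is needed to prove Theorem~\ref{thm:main}.

\subsection{A Quadratic Soup}
\label{sec:example}

\noindent\textbf{Setup.}
Take $K\ge2$, $b=1$, and a one-layer network that outputs its parameter
$\vtheta\in\mathbb R^K$ as class scores. The fine-tuned models are the unit
vectors $\vtheta_k=\ve_k$. The validation set is one sample of class~$1$, with
squared loss $\frac\beta2\|\vtheta-\ve_1\|^2$. In terms of the projection
$\vP=\vI-\frac1K{\bf1}{\bf1}^\top$,
\[
\hL(\valpha)=\frac\beta2\|\vP(\valpha-\ve_1)\|^2.
\]
This loss is $\beta$-smooth and has no sampling noise, so both assumptions
hold with $\sigma=1/K$. Quadratics with a permutation-invariant Hessian are
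familiar test cases for coordinate descent~\cite{lee}.

\begin{proposition}
\label{prop:tight}
Fix $\beta$, $T$, $J$ and $0<\eta\le\min\{1/\beta,1/\sqrt T\}$, and put
$c_j=1-(1-\beta\eta)^{2j}$. For the quadratic soup,
\begin{equation}
\lim_{K\to\infty}\frac{R}{\min_{1\le t\le T}G_t}
=\frac{Tc_J-c_1}{\beta\sqrt T}.
\label{eq:limit}
\end{equation}
\end{proposition}

\noindent\textbf{Results.}
For $J=1$ the limit equals $\kappa$, because $c_1=\beta\eta(2-\beta\eta)$. So
no larger function of $(\eta,\beta,T)$ can replace $\kappa$ in
Eq.~\eqref{eq:kappa}. Together with Theorem~\ref{thm:main}, this settles the
published statement: \emph{for given $\beta$, $T$ and
$\eta\le\min\{1/\beta,1/\sqrt T\}$, Eq.~\eqref{eq:published} holds for all
problems and all $K,b,J$ if and only if $\kappa\ge1$.}

The failure is not special to $J=1$. Since $c_1>0$ and
$c_J\le\min\{1,2J\beta\eta\}$, the limit is less than
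$\min\{\sqrt T/\beta,\,2J\eta\sqrt T\}$. For every $J$,
Eq.~\eqref{eq:published} is therefore false for large $K$ if $T\le\beta^2$ or
$\eta\le1/(2J\sqrt T)$.

\subsection{Comparison with the Original Proof}

\noindent\textbf{Steps removed.}
The argument in~\cite[Appendix~A]{li} starts from a Taylor expansion with a
Hessian, whose existence is not among the assumptions. It then expands the
update into coordinates with indicator variables, introduces a variance for
each coordinate, rearranges a triple sum over $(t,j,k)$, and takes
expectations in three separate stages. Our proof has one descent inequality,
one sum over $i$, and one use of Eq.~\eqref{eq:fresh}. It also needs no drift
estimate or second moment bound of the kind used in~\cite{tran}. Blocks,
layers and inner iterations together add only the identity~\eqref{eq:step3}
to the usual proof for SGD.

\noindent\textbf{Steps corrected.}
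The original argument replaces $\eta T$ by $\sqrt T$, which is not permitted
when $\eta<1/\sqrt T$. It also averages over $\hK_t$ as though $\hK_t$ were
independent of $\valpha_{tJ}$, which amounts to
\[
\bE\|\vU_{tJ-1}\nabla\hL(\valpha_{tJ})\|^2=\frac bK\,G_t.
\]
In the quadratic soup with $\eta=1/\beta$, each step divides the sampled entry
of the gradient by $K$. The left-hand side is then $K^{-2J}G_{t-1}/K$, and its
ratio to the right-hand side tends to zero as $K\to\infty$.\footnote{The
appendix of~\cite{li} numbers the iterates from $1$, whereas the algorithm
numbers them from $0$, as we do. Under the appendix's numbering, the
dependence remains for $J\ge2$. The counterexample with $J=1$ is also
unaffected: $\Delta_1$ becomes $\hL(\valpha_0)-\bE\hL(\valpha_{T-1})$ in our
notation, and the same computation gives the limit $\kappa$.}

\section{Conclusion}

We gave a three-step convergence proof for MEHL-Soup(+) by measuring the
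gradient when a new block is drawn. It yields the published bound under the
weakest possible condition on $(\eta,\beta,T)$ within the published range, and
the optimally corrected bound on the rest of that range. Optimality here is
uniform over $K$, $b$ and $J$; better constants may hold when these are fixed.
Like the original theorem, the result concerns plain gradient steps and does
not cover the AdamW updates used in the experiments of~\cite{li}.

\appendix
\section{Proofs}
\label{apd:proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Put $\vu_i=\vU_i\nabla\hL(\valpha_i)$. The draws preceding $\hB_i$ determine
$\valpha_i$ and $\vU_i$. Given these draws, $\vU_i\vg_i$ has mean $\vu_i$ and
variance at most $\sigma^2$, because $\vU_i$ is an orthogonal projection. For
the same reason, $\langle\nabla\hL(\valpha_i),\vu_i\rangle=\|\vu_i\|^2$. Hence
Eqs.~\eqref{eq:update} and~\eqref{eq:quad} give
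\begin{equation}
\bE\hL(\valpha_{i+1})\le\bE\hL(\valpha_i)-\eta\,\bE\|\vu_i\|^2
+\frac{\beta\eta^2}{2}\bigl(\bE\|\vu_i\|^2+\sigma^2\bigr).
\label{eq:step1}
\end{equation}
Summing over $s\le i<TJ$ yields
\begin{equation}
\eta(2-\beta\eta)\sum_{i=s}^{TJ-1}\bE\|\vu_i\|^2
\le2\Delta_s+\beta\eta^2\sigma^2TJ.
\label{eq:step2}
\end{equation}
All terms on the left are nonnegative. Keep only those with $i=tJ$ and
$s\le t<T$. By Eq.~\eqref{eq:fresh},
\begin{equation}
\bE\|\vu_{tJ}\|^2
=\bE\bigl\langle\nabla\hL(\valpha_{tJ}),\,
\vU_{tJ}\nabla\hL(\valpha_{tJ})\bigr\rangle=\frac bK\,G_t.
\label{eq:step3}
\end{equation}
This proves Eq.~\eqref{eq:main}. For Eq.~\eqref{eq:kappa}, take $s=1$, bound
each of the $T-1$ terms below by the minimum, use $\eta^2T\le1$, and divide by
$\sqrt T$. \qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:rate}.}
Put $q=\beta\eta\in(0,1]$. Eq.~\eqref{eq:rate} follows from
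Eq.~\eqref{eq:main} with $s=0$, since $\eta(2-q)T\ge\sqrt T$ and $\eta^2T=1$.
Next, $\kappa=(2-q)(T-1)/T$ and $Tq^2=\beta^2$, so
\[
(1+q)\,T\,(\kappa-1)=T-\beta^2-2-q(1-q)\ge T-\beta^2-\tfrac94.
\]
Thus $\kappa\ge1$ when $T\ge\beta^2+9/4$. \qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:tight}.}
Put $q=\beta\eta$, $\lambda=\|\vP\ve_k\|^2=1-1/K$ and
$\vr=\vP(\valpha-\ve_1)$. Then $\hL=\frac\beta2\|\vr\|^2$,
$\nabla\hL=\beta\vr$, and $\|\vr\|^2=\lambda$ at $\valpha_0$. A step on
coordinate $k$ sends $\vr$ to $\vr-qr_k\vP\ve_k$, where
$r_k=\langle\vr,\vP\ve_k\rangle$ is the $k$th entry of $\vr$. The component of
$\vr$ along $\vP\ve_k$ has squared length $r_k^2/\lambda$. The step multiplies
this component by $1-q\lambda$ and fixes the orthogonal one. So $j$
consecutive steps on $k$ decrease $\|\vr\|^2$ by $d_jr_k^2$, where
\[
d_j=\frac{1-(1-q\lambda)^{2j}}{\lambda}\longrightarrow c_j
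\qquad(K\to\infty).
\]
At the start of an outer iteration, $k$ is uniform and independent of $\vr$,
so $r_k^2$ averages to $\|\vr\|^2/K$. Consequently,
\begin{align*}
G_t&=\beta^2\lambda\,(1-d_J/K)^t\longrightarrow\beta^2
\qquad(0\le t\le T),\\
2K\Delta_1&=\beta\lambda K\bigl[(1-d_1/K)-(1-d_J/K)^T\bigr]
\longrightarrow\beta\,(Tc_J-c_1).
\end{align*}
Finally, $K\sigma^2=1/K\to0$. Substituting these limits into the definition
of $R$, with $b=1$, gives Eq.~\eqref{eq:limit}. \qed

\end{document}
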